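\documentclass[aps,prl,onecolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\lr}[1]{\left\langle #1 \right\rangle}
\newcommand{\e}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Lop}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Spiking neurons with identical spontaneous spike statistics and different responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fluctuation-dissipation relations for integrate-and-fire (IF) neurons involve the membrane voltage as well as the spike train. I ask how much of the response is fixed by the spontaneous spikes alone. For IF models with additive white noise, finite threshold and reset, continuous drift and finite interval variance, I construct \emph{twins}: models with the same noise intensity $D$, threshold and reset, whose spontaneous spike trains have exactly the same law. I prove three results. i) Every such neuron has, for any $\varepsilon>0$, a twin with coherence at most $\theta+\varepsilon$ at all frequencies, where $\theta$ is the stationary probability that the voltage revisits the reset before the next spike. ii) If the drift has a positive lower bound below the reset, the static gain of a twin can be a fraction $O(D)$ of the original one as $D\to0$. iii) This order is optimal for the perfect IF model, where the smallest gain compatible with the spike train is found within a factor of two at every noise level.
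\end{abstract}
\maketitle

A fluctuation-dissipation relation (FDR) predicts how a system will react to a stimulus from observations made without one. For spiking neurons such relations were derived by Lindner \cite{Lin22} and then extended to refractory periods \cite{PutLin24}, shot noise \cite{StuLin24} and the response of the voltage \cite{KleLin25}. All of them use the subthreshold voltage, whereas an extracellular recording yields only spike times. One would therefore like to know how much is lost without the voltage. If the spontaneous spike train is known perfectly, with its correlations of all orders, how uncertain is the response?

We pose this question for the integrate-and-fire (IF) model
\be
\frac{dv}{dt}=f(v)+s(t)+\sqrt{2D}\,\xi(t)-(v_T-v_R)\,x(t).
\label{eq:model}
\ee
Here $\xi$ is Gaussian white noise, $s$ is a weak signal, and $x(t)=\sum\delta(t-t_i)$ marks the times at which $v$ reaches the threshold $v_T$ and is reset to $v_R<v_T$. Throughout, the drift $f$ is continuous on $(-\infty,v_T]$ and the spontaneous interspike interval (ISI) $T$ has $\lr{T^2}<\infty$. For $s\equiv0$ the spike train is a renewal process with rate $r_0=1/\lr{T}$, and its whole law is given by $\rho(p)=\lr{e^{-pT}}$. The FDR of Ref.~\cite{Lin22} for the susceptibility $\chi$ of the firing rate reads
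\be
2D\chi=(v_T-v_R)S_{xx}+i\omega S_{xv}-S_{xf(v)},
\label{eq:FDR}
\ee
where only the power spectrum $S_{xx}$ can be computed from spike times. This spectrum bounds the response from above, because the coherence between noise and spike train satisfies
\be
C(\omega)=2D|\chi(\omega)|^2/S_{xx}(\omega)\le1 .
\label{eq:FRI}
\ee
This is an instance of the fluctuation-response inequality \cite{DecSas20,Dec25}. It gives no bound from below.

If the model is known to be the perfect, leaky or quadratic IF neuron, the rate and the coefficient of variation (CV) already fix its input parameters \cite{VilLin09a}, and hence $\chi$. The work closest to ours is that of Vilela and Lindner \cite{VilLin09b}. They matched these three models in rate and CV and found similar spectra but very different responses. The ISI laws in that comparison are not equal, so finer spike statistics could still have determined the response. It is also known that one first-passage law need not identify a diffusion \cite{BalCho04,Maz23}; see Ref.~\cite{NewVeg26} for recent work on reconstruction from exit data. To my knowledge, the range of responses that belongs to one exact ISI law has not been studied.

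Call a second neuron of the form \e{model}, with drift $\tilde f$, a \emph{twin} of the first if it has the same $D$, $v_R$, $v_T$ and ISI law. Let $\theta$ be the probability that the voltage of the original neuron, observed from a random time in the stationary state, reaches $v_R$ before $v_T$. We prove the following.

i) For every neuron and every $\varepsilon>0$ there is a twin with
\be
\tilde C(\omega)\le\theta+\varepsilon\qquad\text{for all }\omega .
\label{eq:res1}
\ee

ii) Suppose that $f(v)\ge f_0>0$ for all $v\le v_R$. Then for every $\varepsilon>0$ there is a twin with
\be
|\tilde\chi(\omega)|\le\frac{2\theta}{f_0}\left|\frac{\omega\,\rho(i\omega)}{1-\rho(i\omega)}\right|+\varepsilon\qquad\text{for all }\omega .
\label{eq:res2}
\ee
For fixed $f$, $v_R$ and $v_T$, whatever the shape of $f$ between reset and threshold, this gives
\be
\inf_{\text{twins}}\ \tilde\chi(0)/\chi(0)=O(D)\qquad(D\to0).
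\label{eq:res2b}
\ee
The leaky and exponential IF models with mean input $\mu>v_R$ are covered, in both the mean-driven and the excitable regime.

iii) For the perfect IF model, $f\equiv\mu>0$, put $\alpha=\mu(v_T-v_R)/D=2/\mathrm{CV}^2$. Then
\be
\frac{1-e^{-\alpha}}{\alpha}\ \le\ \inf_{\text{twins}}\frac{\tilde\chi(0)}{\chi(0)}\ \le\ \frac2\alpha-\frac{2}{e^\alpha-1}.
\label{eq:res3}
\ee
The two sides differ by at most a factor of two, so the order in \e{res2b} cannot be improved in general.

The construction has two ingredients. The first is a pair of classical transformations of Sturm-Liouville operators, double commutation \cite{GelLev51,GesTes96} and Dirichlet deformation \cite{GST96a}. They preserve the ISI law when seeded with a solution that vanishes at both threshold and reset. The second is an estimate showing that a thin layer at the threshold contributes little to the response, however much time the voltage spends in it. We use the transformations to move a large part of each ISI into such a layer.

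\emph{Response and ISI law in terms of first passages.--} Let $z=(v_T-v)/\sqrt D$, so that the threshold is at $z=0$ and the reset at $z=\ell=(v_T-v_R)/\sqrt D$. With $b(z)=f(v)/\sqrt D$ and $m\propto\exp(-\int_0^zb)$, the backward operator is $\Lop g=g''-bg'=(mg')'/m$. Define
\be
R(z)=\int_0^z\frac1m,\qquad M(z)=\int_z^\infty m,\qquad P(z)=m(z)\,R(\min(z,\ell)).
\ee
The mean ISI is finite exactly if $\int m<\infty$. In that case $R(\infty)=\infty$ by the Cauchy-Schwarz inequality, $\int P=1/r_0$, and $r_0P$ is the stationary density.

For $\re p\ge0$ let $\varphi(z,p)$ be the Laplace transform of the first-passage time from $z$ to $0$. Thus $\Lop\varphi=p\varphi$, $\varphi(0)=1$, $\varphi(\ell)=\rho$ and $|\varphi|\le1$. Since $\varphi$ is bounded and $R(\infty)=\infty$, the limit of $m\varphi'$ at infinity is zero, and
\be
-m\varphi'=p\int_z^\infty m\varphi,\qquad |m\varphi'|\le|p|M .
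\label{eq:flux}
\ee
Let $u(z,p)$ be the solution with $u(0)=0$ and $mu'(0)=1$. For $p>0$ it is not in $L^2(m)$. Indeed, $Y=muu'>0$ obeys $Y'\ge Y^2/(mu^2)$, so $\int^\infty(mu^2)^{-1}<\infty$ and hence $\int mu^2=\infty$. Infinity is therefore of limit-point type, and $\varphi$ is the only solution in $L^2(m)$ up to a factor. This has used only $\int m<\infty$.

The mean passage time from $z$ is $\int_0^zM/m$, so $\lr{T^2}=2\int P\int_0^zM/m\ge2R(\ell)\int_\ell^\infty M^2/m$. Hence $\int M^2/m$ is finite, and so is $\int M$ by the Cauchy-Schwarz inequality. Together with \e{flux}, this justifies the integrals and limits below.

To obtain $\chi$ we use the method of Ref.~\cite{Lin22}, with $\varphi$ in place of $v$. For $\re p>0$, It\^o's formula with the reset term gives
\[
(1-\rho)\int_0^\infty e^{-pt}x\,dt=\varphi|_{t=0}+\sqrt{2D}\int_0^\infty e^{-pt}\,\partial_v\varphi\;\xi\,dt .
\]
By the Furutsu-Novikov theorem, $\lr{x(t)\xi(t')}/\sqrt{2D}$ is the response function at lag $t-t'$. Correlating the last equation with the noise thus yields $(1-\rho)\chi=\lr{\partial_v\varphi}$. With $p\to-i\omega$,
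\be
\chi(\omega)=-\frac{r_0}{\sqrt D}\,\frac{\int_0^\infty P\varphi'}{1-\rho},\qquad
\chi(0)=\frac{r_0^2}{\sqrt D}\int_0^\infty R(\min(z,\ell))\,M\,dz .
\label{eq:chi}
\ee
The second expression is the slope of the firing rate as a function of a constant input. For imaginary $p$ we have $-m(|\varphi|^2)'=2\int_z^\infty m|\varphi'|^2$. Dividing by $m$ and integrating over $(0,\ell)$ gives the first of the relations
\be
2\int_0^\infty P|\varphi'|^2=1-|\rho|^2,\qquad S_{xx}=r_0\frac{1-|\rho|^2}{|1-\rho|^2};
\label{eq:energy}
\ee
the second is the spectrum of a renewal process.

Next we split the voltage axis at the reset. Let $0<\nu_1<\nu_2<\dots$ be the eigenvalues of $-\Lop$ on $(0,\ell)$ with both ends absorbing, and let $y_n$ be the eigenfunctions, normalized in $L^2(m)$ on this interval. For a solution of $\Lop g=pg$, Gronwall's inequality shows that $|p|^{1/2}|g|+|g'|$ grows over a given interval of length $t$ by at most a factor $\mathrm{const}\cdot\exp(|p|^{1/2}t)$. Hadamard's theorem then gives
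\be
u(\ell,p)=R(\ell)\,\Pi(p),\qquad \Pi(p)=\prod_n(1+p/\nu_n).
\label{eq:product}
\ee
Put $h_+=R\,mu'/u$ and $h_-=-R\,m\varphi'/\varphi$, both evaluated at $z=\ell$. These are the Weyl functions of the two sides of the reset, multiplied by $R(\ell)$. They have the spectral representations \cite{Tes14}
\be
h_+(p)=1+\int\frac{p\,d\sigma_+(\lambda)}{p+\lambda},\qquad h_-(p)=\int\frac{p\,d\sigma_-(\lambda)}{p+\lambda}.
\label{eq:weyl}
\ee
The measure $\sigma_+$ consists of a positive atom at each $\nu_n$, while $\lambda\,d\sigma_-/R(\ell)$ is the spectral measure of $-\Lop$ on $(\ell,\infty)$ with absorption at $\ell$. The Wronskian $m(u'\varphi-u\varphi')$ equals one, so
\be
h:=h_++h_-=\frac1{\Pi\rho}.
\label{eq:h}
\ee
This is the known factorization $\rho=\Pi^{-1}h^{-1}$ of a first-passage law \cite{Yam90}. The probability of reaching $\ell$ before $0$ from $z<\ell$ is $R(z)/R(\ell)$, and therefore
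\be
h'(0)=\frac1{R(\ell)}\int_0^\ell mR^2+R(\ell)M(\ell)=\frac\theta{r_0},
\label{eq:theta}
\ee
the two terms being $h_+'(0)$ and $h_-'(0)$. On the imaginary axis $\re h_+\ge1$ and $\re h_-\ge0$, which implies $|\rho|\le(1+\omega^2/\nu_1^2)^{-1/2}$. Together with $\lr{T^2}<\infty$, this shows that
\be
|1-\rho|\asymp\sqrt{1-|\rho|^2}\asymp\min(1,|\omega|),\qquad |\omega\rho|\le\nu_1 .
\label{eq:size}
\ee
Here $\asymp$ means that the ratio lies between two positive constants. Since only $\rho$ enters, the same constants serve for all twins.

\emph{Construction of twins.--} Fix one eigenpair $(y,\nu)=(y_n,\nu_n)$ and continue $y$ as a solution to all $z\ge0$. Let $w$ solve $\Lop w=-\bar\nu w$ with $\bar\nu>0$, and let $I$ satisfy
\be
I'=myw,\qquad (\nu-\bar\nu)I=m(yw'-y'w).
\label{eq:I}
\ee
Define
\be
K=I+\frac{my'w}{\nu}=\frac{\bar\nu I+myw'}{\nu},\qquad\text{so that}\qquad K'=\frac{my'w'}\nu .
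\label{eq:K}
\ee
If $I$ and $K$ are positive on $[0,\infty)$, we obtain a new neuron by setting
\be
\tilde m=m\,\frac{K^2}{I^2},\qquad\text{i.e.}\qquad \tilde f=f+2D\,\partial_v\ln\frac KI .
\label{eq:twin}
\ee
The new drift is at least as smooth as the old one. A solution of $\Lop g=pg$ with $p\ne-\nu$ is carried to a solution of $\tilde\Lop\tilde g=p\tilde g$ by
\be
\tilde g=\frac{Ig+wJ}K,\qquad J=\frac{m(y'g-yg')}{\nu+p},\qquad J'=-myg .
\label{eq:map}
\ee
To verify this, put $Q=my'g/\nu-J$, for which $Q'=my'g'/\nu$ and $\nu Q-myg'=pJ$. Two differentiations with \e{K} give
\be
\tilde m\tilde g'=\frac{m(Kg'-w'Q)}I,\qquad
(\tilde m\tilde g')'=\frac{mK}{I^2}\big[pIg+w(\nu Q-myg')\big]=p\,\tilde m\tilde g .
\label{eq:check}
\ee
At a zero of $y$ we have $my'w=(\bar\nu-\nu)I$ and $K=\bar\nu I/\nu$. Consequently
\be
\tilde g=\frac{1+p/\bar\nu}{1+p/\nu}\;g\qquad\text{at both }z=0\text{ and }z=\ell .
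\label{eq:ends}
\ee
The ratio of the values at reset and threshold is thus unchanged.

It remains to control $\tilde g$ at infinity. Let $\bar J=m(w'g-wg')/(\bar\nu+p)$, so that $\bar J'=-mwg$. By \e{I}, $(\nu+p)(Ig+wJ)=(\bar\nu+p)(Ig+y\bar J)$, and hence
\be
\tilde m\tilde g^2=\frac{\bar\nu+p}{\nu+p}\left[mg^2-\left(\frac{J\bar J}I\right)'\,\right].
\ee
Suppose that $J\bar J/I$ is bounded below for $g=\varphi(\cdot,p)$ and each $p\ge0$. For $p=0$, where $g=\tilde g=1$, we get $\int\tilde m<\infty$. For $p>0$ we get $\tilde g\in L^2(\tilde m)$, so $\tilde g$ is a multiple of the first-passage transform of the new neuron. Then \e{ends} gives $\tilde\rho=\rho$. We have shown that \emph{\e{twin} defines a twin whenever $I,K>0$ and $J\bar J/I$ is bounded below.}

For $g=u$, \e{check} gives $\tilde m\tilde g'(0)=\bar\nu/\nu$ for all $p$. By Eqs.~(\ref{eq:product}), (\ref{eq:h}) and (\ref{eq:ends}), the twin therefore has $\nu$ replaced by $\bar\nu$ among its eigenvalues on $(0,\ell)$, and
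\be
\tilde h(p)=h(p)\,\frac{1+p/\nu}{1+p/\bar\nu}.
\label{eq:newh}
\ee

The simplest choice is double commutation,
\be
w=y,\qquad\bar\nu=\nu,\qquad I=\gamma+\int_0^zmy^2,\qquad K=\gamma+\frac1\nu\int_0^zm\,y'^2,\qquad\gamma>0 .
\label{eq:typeA}
\ee
Here $I,K>0$ and $J\bar J=J^2\ge0$. Every neuron thus has twins for each $n$ and $\gamma$, and they share its $\nu_n$ and its $h$. For the perfect IF model, $b$ is constant and $y\propto e^{bz/2}\sin kz$ with $k=n\pi/\ell$. After rescaling $\gamma$,
\[
I=\gamma+\frac z2-\frac{\sin2kz}{4k},\qquad K=I+\frac{k\sin2kz+b\sin^2kz}{2k^2+b^2/2}.
\]
With these functions, \e{twin} is an elementary nonconstant drift whose ISI density is exactly inverse Gaussian.

\emph{Twins with a weak response.--} We now prove that every neuron has, for every $\varepsilon>0$, a twin with
\be
|\tilde\chi(\omega)|\le\frac{r_0}{\sqrt D}\,\frac{|\rho|}{|1-\rho|}\,\sqrt{h'(0)\,[\re h(i\omega)-1]}+\varepsilon\qquad\text{for all }\omega .
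\label{eq:master}
\ee
We divide the integral in \e{chi} into a layer $(0,\delta)$ at the threshold, the bulk $(\delta,\ell)$, and the region $(\ell,\infty)$ below the reset.

In the layer we use a bound that holds for any drift,
\be
P|\varphi'|\le\min(1,|\omega|/r_0)\qquad(0<z\le\ell).
\label{eq:layer}
\ee
The second bound in the minimum follows from \e{flux} and $RM\le\int_z^\infty P\le1/r_0$. For the first, put $A=mu'/u$ and $B=-m\varphi'/\varphi$. Integration by parts gives
\[
A|u|^2=\int_0^zm(|u'|^2+p|u|^2),\qquad B|\varphi|^2=\int_z^\infty m(|\varphi'|^2+p|\varphi|^2).
\]
For imaginary $p$, the numbers $A$ and $B$ lie in the same quadrant, so $|B|\le|A+B|$. The Wronskian is $u\varphi(A+B)=1$, whence $|u\,m\varphi'|\le1$. Finally $|u|\ge R$, by \e{product} applied to the interval $(0,z)$. This proves \e{layer}.

The bulk can be emptied. On $(0,\ell)$, Mercer's expansion of the Green's function reads $R-R^2/R(\ell)=\sum y_n^2/\nu_n$, and so
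\be
P=\frac{mR^2}{R(\ell)}+\sum_n\frac{my_n^2}{\nu_n}.
\label{eq:mercer}
\ee
Write $(g_1,g_2)_z=\int_0^zm\,g_1g_2$, with weight $\tilde m$ for transformed functions. For a solution with $g(0)=0$ we have $J=-(y,g)_z$, and in this form \e{map} extends by continuity to $p=-\nu$. Under \e{typeA}, two such solutions satisfy $\tilde m\tilde g_1\tilde g_2=mg_1g_2-(J_1J_2/I)'$, that is,
\be
(\tilde g_1,\tilde g_2)_z=(g_1,g_2)_z-\frac{(g_1,y)_z\,(y,g_2)_z}{\gamma+(y,y)_z}.
\label{eq:gram}
\ee
By Eqs.~(\ref{eq:check}) and (\ref{eq:ends}), the map takes the $y_n$ to eigenfunctions of the twin. It takes $R$ to the twin's function $\tilde R$, with $\tilde R(\ell)=R(\ell)$.

Apply \e{typeA} successively for $n=1,\dots,N$ with the same $\gamma$, seeding step $n$ with the current image of $y_n$. By \e{gram} at $z=\ell$, the earlier steps change neither the norm of this image nor its overlap $c_n=(R,y_n)_\ell$ with $R$. Step $n$ thus lowers $(R,R)_\ell=\sum c_n^2$ by $c_n^2/(1+\gamma)$. At the end,
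\be
\int_0^\ell\tilde m\tilde R^2=\frac\gamma{1+\gamma}\sum_{n\le N}c_n^2+\sum_{n>N}c_n^2 .
\label{eq:bulk1}
\ee
Now let $\Gamma(z)$ be the $N\times N$ matrix with entries $(y_i,y_j)_z$. It is invertible for $z>0$, because solutions with different eigenvalues are linearly independent on any interval. By \e{gram} and the Sherman-Morrison formula, step $n$ adds $1/\gamma$ to the $n$th diagonal entry of $\Gamma^{-1}$. After all steps, $\tilde\Gamma(z)^{-1}=\Gamma(z)^{-1}+\mathbf 1/\gamma$. In particular $\tilde\Gamma(\ell)=\gamma\mathbf1/(1+\gamma)$, and the Gram matrix of the normalized new eigenfunctions on $(0,\delta)$ is
\[
(1+\gamma)\big[\mathbf1+\gamma\,\Gamma(\delta)^{-1}\big]^{-1}\to\mathbf1\qquad(\gamma\to0).
\]
So the first $N$ eigenfunctions concentrate in the layer. The remaining ones contribute at most $\sum_{n>N}1/\nu_n$ to the integral of \e{mercer}. Given $\delta,\eta>0$, we first choose $N$ large and then $\gamma$ small. With \e{bulk1} we obtain a twin for which $\int_\delta^\ell\tilde P\le\eta$.

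For this twin, \e{layer}, \e{energy} and the Cauchy-Schwarz inequality give
\[
\int_0^\ell\tilde P|\tilde\varphi'|\le\delta\min(1,|\omega|/r_0)+\sqrt{\eta\,(1-|\rho|^2)/2}.
\]
By \e{size}, this contributes less than $\varepsilon$ to $|\tilde\chi|$ at all frequencies if $\delta$ and $\eta$ are small enough. Below the reset, the Cauchy-Schwarz inequality and the formula for $B$ yield
\[
\left|\int_\ell^\infty\tilde P\tilde\varphi'\right|^2\le\tilde R(\ell)\tilde M(\ell)\cdot\tilde R(\ell)\int_\ell^\infty\tilde m|\tilde\varphi'|^2
=\tilde h_-'(0)\,|\rho|^2\re\tilde h_-\le h'(0)\,|\rho|^2\,(\re h-1),
\]
where the last step uses \e{weyl} and $\tilde h=h$. This proves \e{master}; the case $\omega=0$ follows by continuity.

By \e{h}, $\re h\le1/|\rho|$ on the imaginary axis, so $2|\rho|^2(\re h-1)\le2|\rho|(1-|\rho|)\le1-|\rho|^2$. With Eqs.~(\ref{eq:energy}) and (\ref{eq:theta}), the main term in \e{master} is thus at most $\sqrt{\theta S_{xx}/(2D)}$. Since $S_{xx}$ is bounded away from zero by \e{size}, result i) follows.

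\emph{Drifts that are positive below the reset.--} By \e{weyl}, with $\sigma=\sigma_++\sigma_-$,
\be
\re h(i\omega)-1\le\omega^2\int\frac{d\sigma}{\lambda^2},\qquad h'(0)=\int\frac{d\sigma}{\lambda}.
\label{eq:moments}
\ee
The bound \e{master} is therefore poor if $\sigma$ has weight at small $\lambda$, as can happen for an excitable neuron. We remove this weight by Dirichlet deformations before applying \e{master}.

Let $b\ge b_0=f_0/\sqrt D$ on $[\ell,\infty)$ and $\Lambda=b_0^2/4$. Solve $\Lop W=-\Lambda W$ with $W(\ell)=1$ and $W'(\ell)=b_0/2$. The pair $(W,\,W'-b_0W/2)$ obeys a linear system with nonnegative coefficients, so
\be
W>0\quad\text{on }[\ell,\infty).
\label{eq:W}
\ee
We need only the existence of such a positive solution, which has the following standard consequences \cite{Tes14}. The spectrum of $-\Lop$ on any half-line $(z_0,\infty)$ with $z_0\ge\ell$ and absorption at $z_0$ lies in $[\Lambda,\infty)$. In particular, so does the support of $\sigma_-$. For each $\lambda<\Lambda$ there is a solution of $\Lop w=-\lambda w$ in $L^2(m)$, and it has no zero in $[\ell,\infty)$. Such a $\lambda$ belongs to the spectrum on the whole half-line $(0,\infty)$ exactly if this solution vanishes at $0$, which is equivalent to $h(-\lambda)=0$.

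Take any $\nu=\nu_n<\Lambda$. On $(\nu_{n-1},\nu_n)$, with $\nu_0=0$, the function $h(-\lambda)$ decreases from positive values to $-\infty$, so it has a single zero $\lambda_n$. Choose $\bar\nu\in(\lambda_n,\nu_n)$. Then $[\bar\nu,\nu]$ is free of the spectrum on $(0,\infty)$. Let $w$ be the $L^2(m)$ solution at $\bar\nu$, positive on $[\ell,\infty)$, and define $I$ by the second relation in \e{I}. We check the conditions for a twin.

First, $I$ has no zero, by an argument from Ref.~\cite{GST96b}. At a zero we could join $y$ on the left to a multiple of $w$ on the right, with continuous derivative. The resulting $g$ would lie in the domain of the operator and satisfy $\|(\Lop+\frac{\nu+\bar\nu}2)g\|=\frac{\nu-\bar\nu}2\|g\|$, which forces spectrum in $[\bar\nu,\nu]$. We choose the sign of $y$ so that $I>0$. Then $y'(\ell)<0$, and Sturm comparison with $W$ gives $y<0$ on $(\ell,\infty)$. On that half-line $m|y|'$ decreases. It stays positive, since otherwise $R(\infty)=\infty$ would produce a zero of $y$. Thus $|y|$ increases and $m|y'|$ is bounded. From $I>0$ and $I'=-m|y|w$ we get
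\[
I\ge\int_z^\infty m|y|w>|y|\int_z^\infty mw\qquad(z>\ell).
\]

For $g=\varphi(\cdot,p)$ with $p\ge0$, the Wronskian of the two $L^2(m)$ solutions $w$ and $g$ vanishes at the limit-point end. Hence $\bar J=\int_z^\infty mwg$ and $0<\bar J<I/|y|$. It follows that $|J\bar J/I|\le|J|/|y|$, which is bounded for large $z$ by \e{flux}.

The case $g=1$ gives $m|y|w'<\bar\nu I$, so $K>0$ on $(\ell,\infty)$. On $[0,\ell]$, the minimum of $K$ is attained at an endpoint or at a zero of $y'w'$. At each such point $K$ equals $I$ or $\bar\nu I/\nu$, by \e{K}, and is positive. We have therefore obtained a twin.

This twin again has the property \e{W}. Indeed, for $g=W$ and $p=-\Lambda$ we find $J(\ell)>0$ and $J'=-myW\ge0$ on $[\ell,\infty)$, so $\tilde W=(IW+wJ)/K$ is positive there. We can thus repeat the step for each of the finitely many $\nu_n<\Lambda$. By \e{newh} the zeros $\lambda_n$ stay in place, and finally
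\[
\tilde h(p)=h(p)\prod_{\nu_n<\Lambda}\frac{1+p/\nu_n}{1+p/\bar\nu_n},\qquad\tilde h'(0)\le h'(0).
\]
Below $\Lambda$, the measure $\tilde\sigma$ consists of atoms at the $\bar\nu_n$. Their weights tend to zero as all $\bar\nu_n\downarrow\lambda_n$, because $h(-\lambda_n)=0$. Hence $\int d\tilde\sigma/\lambda^2\le h'(0)/\Lambda+o(1)$. We apply \e{master} to this twin and use Eqs.~(\ref{eq:theta}), (\ref{eq:size}) and (\ref{eq:moments}) with $\sqrt{D\Lambda}=f_0/2$. The result is \e{res2}, and in particular
\be
\inf_{\text{twins}}\tilde\chi(0)\le\frac{2\theta r_0}{f_0}.
\label{eq:static}
\ee

To deduce \e{res2b}, let $U(v)=-\int_{v_R}^vf$. In the original units,
\[
\frac1{r_0}=\frac1D\iint e^{[U(v)-U(v')]/D},\qquad
\frac{\chi(0)}{r_0^2}=\frac1{D^2}\iint(v-v')\,e^{[U(v)-U(v')]/D},
\]
with integration over $v_R<v<v_T$ and $v'<v$. Below, $c$ denotes positive constants that do not depend on $D$.

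Suppose first that $f$ is negative somewhere. The maximum of $U(v)-U(v')$ is then positive, so for $D\to0$ the exponential weight concentrates away from the diagonal $v=v'$. Thus $\chi(0)/r_0\ge c/D$, and \e{res2b} follows from \e{static} and $\theta\le1$.

Otherwise $f\ge0$ everywhere. Restricting the integral to $v'>v_R$ and bounding $f$ by its maximum on $[v_R,v_T]$ gives $\chi(0)/r_0^2\ge c$. With $H(v)=\int_v^{v_T}e^{U/D}$, \e{theta} becomes
\[
\frac{D\theta}{r_0}=\frac1{H(v_R)}\int_{v_R}^{v_T}e^{-U/D}H^2+H(v_R)\int_{-\infty}^{v_R}e^{-U/D}.
\]
Here $U$ is nonincreasing and $f(v_R)>0$. On a small fixed interval above $v_R$ we therefore have $H\asymp De^{U/D}$, and beyond it $e^{-U/D}H^2\le(v_T-v_R)^2e^{U/D}$ is exponentially small. The last integral is at most $D/f_0$. Both terms are thus $O(D^2)$, so $\theta/r_0=O(D)$, and \e{static} again gives \e{res2b}.

\emph{Perfect IF model: a lower bound for all twins.--} For constant $b$ we have $\alpha=b\ell$, $r_0=b/\ell$ and $\chi(0)=r_0^2\ell/(b^2\sqrt D)$. With $\kappa=\sqrt{p+b^2/4}$,
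\[
\rho=e^{(b/2-\kappa)\ell},\qquad\Pi\propto\frac{\sinh\kappa\ell}\kappa,\qquad
h_-=\frac{1-e^{-\alpha}}b\Big(\kappa-\frac b2\Big),\qquad h=\frac{G(2\kappa\ell)}{G(\alpha)},
\]
where $G(a)=a/(1-e^{-a})$. Since $G$ is convex, $-h''(0)/2\le h'(0)/b^2$. At $\omega\to0$, \e{master} then gives $\inf\tilde\chi(0)\le\theta\chi(0)$ with $\theta=2G'(\alpha)/G(\alpha)$. This is the upper bound in \e{res3}.

For the lower bound, consider an arbitrary twin, not necessarily one of those constructed above. The identity $\tilde h=1/(\tilde\Pi\rho)$ continues analytically to $\im p>0$, where $\im\tilde h\ge0$. For $\lambda=k^2+b^2/4$ with $k>0$ and $\tilde\Pi(-\lambda)\ne0$, it follows that
\[
0\le\im\tilde h(-\lambda+i0)=e^{-\alpha/2}\,\frac{\sin k\ell}{\tilde\Pi(-\lambda)}.
\]
Hence $\tilde\Pi$ changes sign at every zero of $\Pi$ and contains all the factors of $\Pi$. Any further factor would make $\tilde\Pi/\Pi$ unbounded as $p\to+\infty$. This is excluded by the Gronwall bound $\tilde\Pi=O(e^{\ell\sqrt p}/\sqrt p)$. So $\tilde\Pi=\Pi$ and $\tilde h=h$.

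The functions $h_+$ and $\tilde h_+$ are real on the real axis away from their poles. The boundary values of $\im\tilde h_-$ and $\im h_-$ therefore agree almost everywhere, and $\tilde\sigma_-$ has the same absolutely continuous part as $\sigma_-$. Thus
\be
\lambda\,d\tilde\sigma_-\ \ge\ \frac{1-e^{-\alpha}}b\,\frac2\pi\,k^2\,dk .
\label{eq:ac}
\ee

This inequality forces every twin to spend time at some depth below the reset. We show this by a Paley-Wiener argument of the kind used in Krein's prediction theory \cite{DymMcK76}. Let $\psi_\lambda$ solve $\tilde\Lop\psi=-\lambda\psi$ with $\psi(\ell)=0$ and $\tilde m\psi'(\ell)=1$. In the eigenfunction expansion on $(\ell,\infty)$, the function $\tilde\varphi/\rho$ has the transform $1/(\lambda+p)$ \cite{Tes14}. Letting $p\downarrow0$, the constant function $1$ has the transform $1/\lambda$. The indicator of $(\ell,\ell+t)$ has the transform $F_t=\int_\ell^{\ell+t}\tilde m\psi_\lambda$. Parseval's identity for their difference, together with \e{ac}, gives
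\be
\tilde R(\ell)\,\tilde M(\ell+t)\ \ge\ \frac{1-e^{-\alpha}}b\,\frac2\pi\int_0^\infty\Big(\frac k\lambda-kF_t\Big)^2dk .
\label{eq:parseval}
\ee

As a function of $k$, $kF_t$ is odd and entire, and of exponential type at most $t$ by the Gronwall bound. It is square integrable by \e{parseval}. By the Paley-Wiener theorem it is the sine transform of a function supported in $[0,t]$. On the other hand, $k/\lambda$ is the sine transform of $e^{-bt'/2}$. By Plancherel's theorem,
\[
\tilde R(\ell)\,\tilde M(\ell+t)\ \ge\ \frac{1-e^{-\alpha}}b\int_t^\infty e^{-bt'}dt' .
\]
Integrating over $t>0$ and using \e{chi}, we find $\tilde\chi(0)\ge r_0^2(1-e^{-\alpha})/(b^3\sqrt D)$. This is the lower bound in \e{res3}. The upper bound is at most twice as large because $1-e^{-\alpha}\le\alpha$.

The perfect integrator itself saturates \e{FRI} at $\omega=0$, so no twin has a larger gain. As an example, suppose that a neuron of the form \e{model} has exactly inverse Gaussian intervals with $\mathrm{CV}=0.1$, and the same $D$, $v_R$ and $v_T$ as the corresponding perfect integrator. Its static gain may equal that of the integrator, and it may be as low as $1\%$ of it. It cannot be below $0.49\%$.

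\emph{Conclusions.--} When the drift is unknown, the voltage terms in \e{FDR} cannot be replaced by any statistic of the spontaneous spike train. For the perfect integrator, the spike term alone gives the static gain. For some of its twins the spike term is the same, but the voltage terms cancel all but a fraction of order $\mathrm{CV}^2$ of it. For every drift covered by result ii), the gains compatible with one spike-train law differ by a factor at least of order $1/D$ at weak noise. The spike train does carry some information in the other direction: for inverse Gaussian intervals, \e{res3} is a lower bound on the response that complements the fluctuation-response inequality.

The weakly responding twins have steep drifts near the threshold, and I do not propose them as models of real cells. They show that an estimate of the response from spontaneous spikes alone depends on what is assumed about $f$. How far a shape constraint such as convexity narrows the range is open. I have also not closed the factor of two in \e{res3}, nor proved a lower bound for the twins of the leaky model. Finally, the construction relies on one-dimensional Markovian dynamics, so the models with colored noise and adaptation treated in Ref.~\cite{Lin22} will need a different method.

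\begin{thebibliography}{99}
\bibitem{Lin22} B.~Lindner, Fluctuation-dissipation relations for spiking neurons, Phys. Rev. Lett. \textbf{129}, 198101 (2022); arXiv:2204.00549.
\bibitem{PutLin24} F.~Puttkammer and B.~Lindner, Fluctuation-response relations for integrate-and-fire models with an absolute refractory period, Biol. Cybern. \textbf{118}, 7 (2024).
\bibitem{StuLin24} J.~Stubenrauch and B.~Lindner, Furutsu-Novikov-like cross-correlation-response relations for systems driven by shot noise, Phys. Rev. X \textbf{14}, 041047 (2024).
\bibitem{KleLin25} K.~Klett and B.~Lindner, Fluctuation-response relations and response-response relations for membrane voltage and spike train of stochastic integrate-and-fire neurons, Phys. Rev. E \textbf{112}, 044404 (2025).
\bibitem{DecSas20} A.~Dechant and S.-i.~Sasa, Fluctuation-response inequality out of equilibrium, Proc. Natl. Acad. Sci. USA \textbf{117}, 6430 (2020).
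\bibitem{Dec25} A.~Dechant, Finite-frequency fluctuation-response inequality, arXiv:2510.15228.
\bibitem{VilLin09a} R.~D.~Vilela and B.~Lindner, Are the input parameters of white-noise-driven integrate-and-fire neurons uniquely determined by rate and CV?, J. Theor. Biol. \textbf{257}, 90 (2009).
\bibitem{VilLin09b} R.~D.~Vilela and B.~Lindner, Comparative study of different integrate-and-fire neurons: Spontaneous activity, dynamical response, and stimulus-induced correlation, Phys. Rev. E \textbf{80}, 031909 (2009).
\bibitem{BalCho04} G.~Bal and T.~Chou, On the reconstruction of diffusions from first-exit time distributions, Inverse Problems \textbf{20}, 1053 (2004).
\bibitem{Maz23} A.~Mazzolo, First-passage time of a Brownian motion: two unexpected journeys, arXiv:2306.17656.
\bibitem{NewVeg26} T.~Newton and J.~A.~Vega Coso, Exit-pair rigidity, neutral restart laws, and inverse reconstruction in one dimension, arXiv:2611.27853.
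\bibitem{GelLev51} I.~M.~Gel'fand and B.~M.~Levitan, On the determination of a differential equation from its spectral function, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{15}, 309 (1951).
\bibitem{GesTes96} F.~Gesztesy and G.~Teschl, On the double commutation method, Proc. Amer. Math. Soc. \textbf{124}, 1831 (1996).
\bibitem{GST96a} F.~Gesztesy, B.~Simon, and G.~Teschl, Spectral deformations of one-dimensional Schr\"odinger operators, J. Anal. Math. \textbf{70}, 267 (1996).
\bibitem{Tes14} G.~Teschl, \emph{Mathematical Methods in Quantum Mechanics}, 2nd ed. (American Mathematical Society, Providence, 2014), Chap.~9.
\bibitem{Yam90} M.~Yamazato, Hitting time distributions of single points for 1-dimensional generalized diffusion processes, Nagoya Math. J. \textbf{119}, 143 (1990).
\bibitem{GST96b} F.~Gesztesy, B.~Simon, and G.~Teschl, Zeros of the Wronskian and renormalized oscillation theory, Amer. J. Math. \textbf{118}, 571 (1996).
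\bibitem{DymMcK76} H.~Dym and H.~P.~McKean, \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem} (Academic Press, New York, 1976).
\end{thebibliography}

\end{document}
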